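# The Number of Anchors Needed to Learn an Element of an Overcomplete Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering methods for sparse coding estimate a dictionary element from two anchor samples that share it. They break down once the sparsity $s$ exceeds the square root of the dimension $d$. We ask how many anchors are needed beyond that point. With about $s^2/d$ anchors, clustering works again for incoherent dictionaries, from a number of samples linear in the dictionary size $r$. With fewer anchors and a Gaussian dictionary, low-degree polynomials need about $r^2/d$ samples or more. For Gaussian dictionaries we determine the whole trade-off between anchors and samples, with polynomial-time algorithms matching the lower bounds.

## 1 Introduction

In sparse coding we observe
$$Y=AX,\qquad A\in\mathbb R^{d\times r},\quad X\in\mathbb R^{r\times n},$$
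where $r>d$ and each column of $X$ has about $s$ non-zero entries. We wish to learn the columns $a_1,\dots,a_r$ of $A$.

Agarwal, Anandkumar and Netrapalli [1] do this one element at a time. They find two *anchor* samples that share a single element, collect the samples correlated with both, and estimate the element from this cluster. Nearly linearly many samples suffice. The method needs one shared element to stand out in an inner product $\langle y_i,y_j\rangle$. The other elements contribute fluctuations of order $s/\sqrt d$, so this fails for $s\gg\sqrt d$.

Nothing, however, forces the number of anchors to be two. Suppose we are given $p$ samples known to use $a_1$, together with $n$ ordinary samples. *How many anchors does it take to recover $a_1$ efficiently, and to what extent can ordinary samples replace them?* Equivalently, how many labelled examples are needed to isolate one feature from a superposition?

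### 1.1 Summary of Results

Averaging the anchors works only when $p\gg s$. We first show that, up to logarithms, $s^2/d$ anchors and $r$ ordinary samples suffice, for sparsity nearly linear in $d$ (Theorem 2.1).

Our main result (Theorem 2.2) shows that this is the right number for low-degree polynomials, and determines what happens with fewer. Let $A$ be Gaussian, put $\Delta=\max(\sqrt d,\,pd/s)$, and let $k$ be the least even integer with $d\Delta^{k-2}>r$. For $p<s$, the number of ordinary samples needed is, up to an arbitrarily small power of $d$,
$$n_*=\begin{cases} r, & p>s^2/d,\\[2pt] \dfrac{r^2}{d}\Big(\dfrac{s}{\Delta}\Big)^{k-2}, & p<s^2/d.\end{cases}\tag{1}$$
Above $n_*$, a polynomial of bounded degree recovers $a_1$. Below it, all polynomials of degree up to a small power of $d$ fail.

Thus additional anchors do not lower $n_*$ until $p=s/\sqrt d$. They then help gradually, and at $p=s^2/d$ the requirement collapses by the overcompleteness ratio $r/d$. For example, $s=d^{3/4}$ and $r=d^{5/2}$ give the following.

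| Anchors $p$ | below $d^{1/4}$ | $d^{1/4}$ to $d^{1/2}$ | $d^{1/2}$ to $d^{3/4}$ | above $d^{3/4}$ |
|---|---|---|---|---|
| Ordinary samples | $d^5$ | $d^6/p^4$ | $d^{5/2}$ | none |

### 1.2 Related Works

**Dictionary learning.** The guarantee of [1] holds for $s=O(d^{1/4})$. Arora, Ge and Moitra [2] take clustering close to $\sqrt d$, using more samples. Arora, Ge, Ma and Moitra [3] reach similar sparsity with $\widetilde O(rs)$ samples when $r=O(d)$. Larger sparsity is handled by sum-of-squares methods [4, 5] and by the spectral method of Novikov and White [6], with larger polynomial sample sizes. We know of no earlier work that determines the dependence on the number of anchors.

**Tensor methods with side information.** Anandkumar, Ge and Janzamin initialize tensor methods by averaging labelled samples until the correlation with the target is constant [7]. Here that would take order $s$ anchors. Power iteration from a weakly correlated start is analyzed in [8] for third-order overcomplete tensors and in [9] for tensor PCA. Our tree estimator is a version of this iteration.

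**Low-degree estimation.** We use the framework and the cumulant expansion of Schramm and Wein [10]. Their method needs independent noise, which our model lacks. Wein [11] proves a noiseless lower bound for decomposing an exactly known random tensor. His upper bound uses a tensor network with distinct edge labels, and our coordinate blocks adapt that device. Carpentier and Verzelen [12] find a threshold for clustering Gaussian mixtures that has steps like those produced by $k$ in (1). In their model each sample is one centre plus independent noise.

### 1.3 Overview of Techniques

**Upper bounds.** The average $\bar w$ of the anchors is a multiple of $a_1$ plus noise of variance $1/Q$ per direction, where $Q=pd/s$. The inner product $\langle\bar w,y\rangle$ therefore shows the first coefficient of $y$ through interference of variance $s/Q$. Clustering works when $Q\gg s$.

For smaller $Q$, we amplify the anchors with the $k$th cumulant tensor of the samples. A tree of such tensors works when each level increases $Q$. A torus of them acts as though $Q$ were at least $\sqrt d$, which explains the maximum in $\Delta$.

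**Lower bound.** We show that the other $r-1$ elements can play the part of noise. A polynomial of degree $D$ is barely affected by one extra element, because each term of its Efron–Stein decomposition involves at most $D$ elements. By induction on the degree, this bounds all the relevant derivatives (Proposition 3.3). The anchors then enter a cumulant expansion as leaves, and connectivity limits how many leaves can occur.

## 2 Method and Guarantees

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|A\|$ for the spectral norm, and $\mathbf e_j$ for the standard basis. Put $q=s/r$. We ignore integer rounding.

### 2.1 Clustering with a group of anchors

#### 2.1.1 Algorithm

> **Algorithm 1.** *Input:* anchors $w_1,\dots,w_p$, samples $y_1,\dots,y_n$, threshold $\rho$.
>
> 1. Set $\bar w=\frac1p\sum_l w_l$ and $\widehat S=\{i:|\langle \bar w,y_i\rangle|>\rho\}$.
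> 2. Return the unit vector $\hat a$ in the direction of $\sum_{i\in\widehat S}\operatorname{sign}(\langle\bar w,y_i\rangle)\,y_i$, or any unit vector if the sum is zero.

#### 2.1.2 Assumptions and Guarantee

- **(A1) Coefficients.** Given $A$, the samples are independent copies of $Ax$. The entries of $x$ are independent. Each is zero with probability $1-q$ and otherwise distributed as $\zeta$, a fixed symmetric variable with $\mathbb E\zeta^2=1$ and $1/M\le|\zeta|\le M$.
- **(A2) Anchors.** The anchors are further independent samples, conditioned on $x_1>0$.
- **(A3) Dictionary.** With $\Lambda=\log(3nr)$, the elements have unit norm, $|\langle a_i,a_j\rangle|\le c/\Lambda$ for $i\ne j$, and $\|A\|^2\le\mu_1^2r/d$.
- **(A4) Sparsity and number of anchors.** We have $1\le s\le cd/(\mu_1^2\Lambda)$ and $p\ge C\Lambda(\Lambda+\mu_1^2s^2/d)$.

Here $c$ is small and $C$ is large, depending only on $M$. Assumption (A1) differs from [1] in that $\zeta$ is symmetric and the support has size $s$ on average. Assumption (A2) reveals the sign with which each anchor uses $a_1$.

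**Theorem 2.1 (Clustering at nearly linear sparsity).** *Assume (A1)–(A4) and take $\rho=1/(2M^2)$. With probability at least $0.9$, the set $\widehat S$ consists exactly of the samples that use $a_1$, and $|\hat a-a_1|^2=O(r/n)$. The implied constant depends only on $M$.*

### 2.2 The trade-off between anchors and samples

#### 2.2.1 Algorithm

A *network* $H$ of even order $k$ is a connected graph in which every vertex has $k$ half-edges. Some half-edges are *loose*, meaning that they belong to no edge. One of these is the *output*, and the others, at least one in number, are *inputs*.

Let $c_m$ be the $m$th cumulant of an entry of $x$, and let $\omega$ be a primitive $k$th root of unity.

> **Algorithm 2.** *Input:* anchors, samples and a network $H$.
>
> 1. Divide the anchors evenly among the inputs. Assign to each input the average of its group, divided by $\mathbb E|\zeta|$.
> 2. Divide the samples evenly among the vertices. At each vertex $v$, split them into $N$ groups of size $k$, and form
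> $$z_{v,t}=\sum_{l=1}^k\omega^l y_{v,t,l},\qquad T_v=\frac1{Nkc_k}\sum_{t=1}^N z_{v,t}^{\otimes k}.$$
> 3. Divide $[d]$ evenly into blocks $B_e$, one for each edge and each loose half-edge. Contract the tensors and the inputs along $H$, summing the index on $e$ over $B_e$ with weight $d/|B_e|$. The real part of the result estimates $a_1$ on the output block.
> 4. Repeat step 3 with each block in turn as the output block, and concatenate the results.

Step 2 uses Good's formula for cumulants [13]. For a fixed network, $N\asymp n$, and the estimate is a polynomial of bounded degree that can be computed in polynomial time.

#### 2.2.2 Main Result

**Assumption B1.** The entries of $A$ are independent $N(0,1/d)$. Moreover $p=d^\alpha$, $s=d^\beta$ and $r=d^\kappa$, for fixed $0<\alpha<\beta<1<\kappa$. We exclude the boundary cases $p=s^2/d$ and $r=d\Delta^j$ with $j$ even.

Since $\mathbb E|a_1|^2=1$, the zero estimator has mean squared error $1$.

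**Theorem 2.2 (Anchors versus samples).** *Assume (A1), (A2) and B1, and define $n_*$ by (1). For every $\varepsilon>0$ there are $c,C>0$ such that the following hold for large $d$.*

*(a) If $n\ge d^{\varepsilon}n_*$, then Algorithm 2, with a network independent of $d$, returns $f$ with $\mathbb E|f-a_1|^2\le d^{-c}$.*

*(b) If $p<s^2/d$ and $n\le d^{-\varepsilon}n_*$, then every polynomial $f$ in the anchors and samples, of degree at most $D$ with $1\le D\le d^c$, satisfies*
$$\mathbb E|f-a_1|^2\ge1-CD\Delta/d\ge 1-d^{-c}.$$

*(c) If $p>s^2/d$ and $n\le d^{-\varepsilon}n_*$, then every estimator satisfies $\mathbb E|f-a_1|^2\ge1-d^{-c}$.*

**Remark.** For every sample size between $d^\varepsilon r$ and $d^{-\varepsilon}r^2/d$, the critical number of anchors is $s^2/d$. Also, when $p\ge s/\sqrt d$, the ratio $\Delta/d=p/s$ is the order of the squared correlation of $\bar w$ with $a_1$. Part (b) then says that all the ordinary samples together improve on plain averaging by a factor of at most $O(D)$.

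## 3 Proofs of main results

We prove the theorems from three propositions, which are proved in the appendix.

### 3.1 Proof of Theorem 2.1

Write $\bar w=ta_1+A\xi$, where $t\in[1/M,M]$ and $\xi_1=0$. Since $\mathbb E|A\xi|^2\le s/p$, with probability at least $0.98$ we have $|\bar w|^2\le2M^2+100s/p$.

Each $\langle a_j,A\xi\rangle$ is a sum of independent centred terms bounded by $M/p$. Its variance is at most $q\|A\|^2/p\le c/(C\Lambda^3)$.

Fix a small $\gamma=\gamma(M)$, and then take $c$ small and $C$ large. By Bernstein's inequality, with probability at least $0.97$ the vector $v=A^\top\bar w$ satisfies
$$|v_1-t|\le\frac\gamma\Lambda,\qquad \max_{j\ge2}|v_j|\le\frac\gamma\Lambda,\qquad q|v|^2\le\frac{\mu_1^2s}{d}|\bar w|^2\le\frac\gamma\Lambda .$$

Condition on such a $v$. By Bernstein's inequality again, with probability at least $0.99$ all $n$ samples satisfy $|\sum_{j\ge2}v_jx_{ji}|\le1/(4M^2)$. On the other hand, $v_1|x_{1i}|>3/(4M^2)$ whenever $x_{1i}\ne0$. So $\widehat S$ equals $S=\{i:x_{1i}\ne0\}$, and all the signs in step 2 are correct.

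The sum in step 2 is then $\big(\sum_{i\in S}|x_{1i}|\big)a_1+R$, where $R=\sum_{i\in S}\operatorname{sign}(x_{1i})\sum_{j\ge2}x_{ji}a_j$. Given the first row of $X$, we have $\mathbb E|R|^2\le|S|s$. We may assume that $n/r$ exceeds a large constant, since otherwise the error bound is trivial. Then, with probability at least $0.96$, we have $|S|\ge nq/2$ and $|R|^2\le50|S|s$. Hence $|\hat a-a_1|^2=O(s/|S|)=O(r/n)$. $\square$

### 3.2 Analysis of Algorithm 2

Throughout, $c>0$ is a sufficiently small constant. For fixed $m$, the cumulant $c_m$ vanishes if $m$ is odd and equals $q\,\mathbb E\zeta^m+O(q^2)$ if $m$ is even.

**Reduction to coefficients.** Let $A_B$ consist of the rows of $A$ in $B$. Write $z_{v,t}=Au_{v,t}$, write the vector at input $e$ as $A\xi_e$, and set
$$S_v=\frac1{Nkc_k}\sum_tu_{v,t}^{\otimes k},\qquad G^e=\frac d{|B_e|}A_{B_e}^\top A_{B_e}.$$
Contract the tensors $S_v$, placing $G^e$ on each edge and $G^e\xi_e$ on each input. Call the result $\xi_H\in\mathbb C^r$. On the output block $B$, the algorithm returns the real part of $A_B\xi_H$. The objects $S_v$, $G^e$, $\xi_e$ and $A_B$ are all independent.

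The entries of $u_{v,t}$ are independent, with $m$th cumulant $c_m\sum_l\omega^{lm}$. This is zero for $m<k$ and equals $kc_k$ for $m=k$. Thus $\mathbb ES_v=\sum_j\mathbf e_j^{\otimes k}$. Also $\mathbb EG^e=I$ and $\mathbb E\xi_e=\mathbf e_1$, so $\mathbb E\xi_H=\mathbf e_1$. The mean squared error on $B$ is therefore at most $\frac{|B|}d(\mathbb E|\xi_H|^2-1)$, and it suffices to show
$$\mathbb E|\xi_H|^2=1+O(d^{-c}).\tag{2}$$

Say that a random vector $\xi$ has *quality* $Q\in[1,d]$ if $\mathbb E\xi=\mathbf e_1$ and
$$\mathbb E\xi\xi^*=(1+O(d^{-c}))\,\mathbf e_1\mathbf e_1^\top+\sigma I,\qquad r\sigma=O(d/Q).$$
The vectors $\xi_e$ have quality $Q_0=pd/s$.

**Diagrams.** In $\mathbb E|\xi_H|^2$, each half-edge has two *slots*, one in $\xi_H$ (copy 1) and one in its conjugate (copy 2). Each slot carries an index in $[r]$. A *link* between two slots forces their indices to agree. The two output slots are linked. The remaining factors expand as follows.

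- *Edges.* We have
$$\mathbb E\,G^e_{ij}G^e_{i'j'}=\delta_{ij}\delta_{i'j'}+|B_e|^{-1}(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}).$$
So an edge is either *straight*, with weight $1$ and a link within each copy, or *crossed*, with weight $O(1/d)$ and two links between the copies.

- *Inputs.* If $\xi$ has quality $Q$, the same formula gives
$$\mathbb E\,(G^e\xi)_i\overline{(G^e\xi)_{i'}}=(1+O(d^{-c}))\delta_{i1}\delta_{i'1}+O(1/Q)\,\delta_{ii'}.$$
So an input is either *pinned*, with both indices equal to $1$, or *unpinned*, with weight $O(1/Q)$ and its slots linked.

- *Vertices.* Terms with different values of $t$ in the two copies make the vertex *clean*. It then has weight $1-1/N$, and its slots form two *nodes*, one per copy. Terms with equal $t$ make it *noisy*, with weight $O(1/(Nq^2))$. In that case the moment–cumulant formula partitions its $2k$ slots into *noisy nodes*, each of even size and weight $O(q)$. Indices agree within every node.

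A *diagram* is one choice of all these alternatives. There are boundedly many diagrams. Links join the nodes into components. A component is *free* if it has no pinned slot, and summing over its index then gives a factor $r$. So a diagram with $n_v$ noisy vertices, $n_e$ crossed edges and $n_u$ unpinned inputs has absolute weight
$$W\lesssim r^{\#\text{free components}}\;q^{\#\text{noisy nodes}}\;(Nq^2)^{-n_v}\,d^{-n_e}\,Q^{-n_u}.\tag{3}$$
The *trivial* diagram, with $n_v=n_e=n_u=0$, has weight $1+O(d^{-c})$.

**Proposition 3.1 (Trees).** *Suppose that*
$$\frac{r}{dQ_0^{k-2}},\qquad \frac{r^2}{Nd}\Big(\frac s{Q_0}\Big)^{k-2},\qquad \frac rN$$
*are all $O(d^{-c})$. Then (2) holds for a complete $(k-1)$-ary tree of bounded depth.*

**Proposition 3.2 (Tori).** *Suppose that $s>\sqrt d$, $r\le d^{k/2-c_1}$ and $Nq^2\ge d^{c_1}(s/\sqrt d)^k$, for some $c_1>0$. Then (2) holds for a network obtained by cutting some edges of a torus $\mathbb Z_L^{k/2}$, with $L$ bounded.*

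**Proof of Theorem 2.2(a).** If $p>s^2/d$, then $Q_0/s$ is a positive power of $d$. Proposition 3.1 applies with any sufficiently large even order.

If $s/\sqrt d\le p<s^2/d$, then $Q_0=\Delta$. Proposition 3.1 applies with the order $k$ in (1).

In the remaining case, $p<s/\sqrt d$, we have $\Delta=\sqrt d$ and $n_*=q^{-2}(s/\sqrt d)^k$. Proposition 3.2 applies. $\square$

### 3.3 Proof of Theorem 2.2(b)

Extra anchors can only help. We may therefore raise $p$ to at least $s/\sqrt d$, so that $\Delta=pd/s$. This leaves $\Delta$ and $n_*$ unchanged and preserves $p<s^2/d$.

Let $n'=n+p$. Including the anchors as columns, write the data as
$$Z+a_1\tilde x^\top,\qquad Z=\sum_{j=2}^ra_j(x^{(j)})^\top .$$
The entries of each $x^{(j)}\in\mathbb R^{n'}$ have the law in (A1). So do those of $\tilde x$, except in the anchor columns, where they have the law of $|\zeta|$.

Let $\tilde c_m$ be the cumulants of $|\zeta|$, and put $C_0=3M$. Cauchy's estimate for the cumulant generating functions on the disc of radius $1/C_0$ gives
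$$|c_m|/m!\le qC_0^m,\qquad |\tilde c_m|/m!\le C_0^m .$$

For a polynomial $f$ on $\mathbb R^{d\times n'}$, with values in any Euclidean space, put $\|f\|^2=\mathbb E|f(Z)|^2$. Let $\nabla_i$ be the gradient in column $i$, and define
$$b=d^{1/4}a_1,\qquad \partial_i=d^{-1/4}\nabla_i,\qquad \partial f=(\partial_if)_{i\le n'},\qquad \Gamma_m=\frac{c_m}{m!}\sum_{i\le n'}\partial_i^{\otimes m}.$$
The covariance $d^{-1/2}I$ of $b$ has Frobenius norm $1$. Hence each pairing in Wick's formula for $b$ is a tensor of norm $1$.

Set
$$h=\frac{d^{1/4}}{\sqrt\Delta}\le1,\qquad \lambda=10\sqrt{\frac{D\sqrt d}s},\qquad \eta=d^{-c_0},$$
and suppose that $D\le\eta^{-1/k}$. For small $c_0$ and large $d$,
$$\begin{aligned}C_0\lambda&\le\eta h, & q\sqrt{n'}\,(C_0\lambda)^k&\le\eta^{k+2}h^{k-2},\\ \sqrt{5Dd^{(k-2)/2}/r}&\le\eta^kh^{k-4},\quad & \sqrt p\,(C_0\lambda)^2&\le\eta^3.\end{aligned}\tag{4}$$
Indeed, apart from constants and fixed powers of $D$ and $\eta$, the squared ratios of left to right sides are $\Delta/s$, $n'/n_*$, $d\Delta^{k-4}/r$ and $pd/s^2$. Each is bounded by a negative power of $d$.

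**Proposition 3.3 (Interference acts as noise).** *For even $m\ge2$, let $\tau_m=\eta^{m+1}h^{\max(m,k-2)-2}$. Every polynomial $f$ of degree at most $D$ satisfies*
$$\|\partial f\|\le\lambda\|f\|,\qquad \|\Gamma_mf\|\le\tau_m\|f\| .$$

Now let $f$ be an estimator. Taylor's formula gives $\mathbb E_{\tilde x}f(Z+a_1\tilde x^\top)=e^{\Phi(b)}f(Z)$, where
$$\Phi(b)=\sum_{m\ge1}\langle b^{\otimes m},\widetilde\Gamma_m\rangle,\qquad \widetilde\Gamma_m=\Gamma_m+\frac{\tilde c_m-c_m}{m!}\sum_{i\text{ anchor}}\partial_i^{\otimes m}.$$
All these operators commute, and all series terminate on polynomials.

By Proposition 3.3 and Cauchy–Schwarz, the sum over anchors has operator norm at most $\sqrt p\,\lambda^m$. Since $\sqrt p\,\lambda=10\sqrt D/h$, inequalities (4) give the operator bounds
$$\|\widetilde\Gamma_1\|\le C\sqrt D\,h^{-1},\qquad\|\widetilde\Gamma_m\|\le\eta^mh^{m-2}\quad(m\ge2).\tag{5}$$

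Let $g=\mathbb E_be^{\Phi(b)}f$. This polynomial has degree at most $D$, and $g(Z)$ is the conditional mean of the estimate given $Z$. So $\|g\|^2\le\mathbb E|f|^2$, where the last expectation is over the actual data. The identity
$$\mathbb E[be^\Phi]=\Big(\sum_{t\ge1}\frac1{t!}\operatorname{cum}(b,\underbrace{\Phi,\dots,\Phi}_{t})\Big)\mathbb Ee^\Phi$$
gives
$$\mathbb E\langle a_1,f\rangle=d^{-1/4}\sum_{t\ge1}\frac1{t!}\sum_{m_1,\dots,m_t}\Big\langle\operatorname{cum}(b,b^{\otimes m_1},\dots,b^{\otimes m_t}),\ \mathbb E\,\widetilde\Gamma_{m_1}\otimes\dots\otimes\widetilde\Gamma_{m_t}\,g(Z)\Big\rangle .$$

Only terms with $\sum_i m_i\le D$ contribute. The cumulant is a sum over those pairings of the $1+\sum_i m_i$ indices that connect the $t+1$ groups. Connectivity requires at least $t$ pairs, so
$$\sum_i(m_i-2)\ge-1.\tag{6}$$

Let $J$ be the sum of those $m_i$ that are at least $2$. By (6), at most $J+1$ of the $m_i$ equal $1$. For a given $J$ there are therefore at most $2^{2J+1}$ sequences $(m_i)$, each with at most $D^{J+1}$ pairings. By (5) and (6), each pairing contributes at most $(C\sqrt D)^{J+1}\eta^Jh^{-1}\|g\|$. For $J=0$ there is just one term. Thus
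$$\mathbb E\langle a_1,f\rangle\le \frac{C\sqrt D}{d^{1/4}h}\Big(1+2D\sum_{J\ge2}(4CD^{3/2}\eta)^J\Big)\|g\|\le2C\sqrt{\frac{D\Delta}d}\,\sqrt{\mathbb E|f|^2},$$
where we used $k\ge4$, so that $D^4\eta\le1$. Expanding $\mathbb E|f-a_1|^2$ and completing the square proves the claim. $\square$

### 3.4 Proof of Theorem 2.2(c)

Reveal the whole coefficient matrix $X\in\mathbb R^{r\times n'}$, and let $P$ be the projection onto its column space. The posterior mean of $a_1$ is $AP\mathbf e_1$. Every estimator therefore has error at least $1-\mathbb EP_{11}$. Moreover $P_{11}\le|\tilde x|^2/\lambda_{\min}(X^\top X)$.

For small $c$ we have $1+n'q=o(sd^{-c})$. Discard the first row of $X$, and replace by zero each row with more than $sd^{-c}$ non-zero entries. By symmetry and Markov's inequality, each resulting row has second moment $q'I$ with $q'\ge q/2$.

The matrix Chernoff bound [14] concerns a sum of independent positive semidefinite $n'\times n'$ matrices of norm at most $R$. If the sum has mean $\mu I$, then its least eigenvalue is below $\mu/2$ with probability at most $n'e^{-\mu/(8R)}$. Taking $R=M^2sd^{-c}$ shows that $\lambda_{\min}(X^\top X)\ge s/5$, except with superpolynomially small probability. Since $\mathbb E|\tilde x|^2=p+nq$, we obtain $\mathbb EP_{11}=O(p/s+n/r)$. $\square$

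## 4 Discussion and Conclusion

Clustering remains possible well beyond sparsity $\sqrt d$, provided the anchor pair is replaced by about $s^2/d$ anchors. With fewer anchors, low-degree methods lose the linear sample complexity abruptly, and (1) gives the cost.

Theorem 2.2(b) is unconditional for polynomials. It also survives any independent additive noise, since averaging over the noise increases neither the degree nor the error. For general algorithms it is only evidence of hardness. In particular, lattice methods can beat low-degree predictions in noiseless discrete models [15]. A reduction from a standard hard problem remains open, as does the extension of Theorem 2.2(a) to deterministic dictionaries when $p<s^2/d$.

## Appendix A. Proofs of the propositions

### A.1 Proof of Proposition 3.1

Consider a single vertex whose $k-1$ inputs are independent and have quality $Q\in[Q_0,d]$. We bound its non-trivial diagrams using (3).

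If the vertex is clean and some input is pinned, then $W=O(1/Q)$. If it is clean and no input is pinned, then
$$W\lesssim \frac r{Q^{k-1}}=\frac dQ\cdot\frac r{dQ^{k-2}}.$$

Suppose the vertex is noisy. Each free component contributes at most $rq=s$, and contains the output or an unpinned input. So there are at most $n_u+1$ free components. If $n_u\le k-2$, there is also a pinned component, which contributes at most $q$. This gives
$$W\lesssim\frac rN\Big(\frac sQ\Big)^{n_u}=O(d^{-c}),$$
since the hypotheses cover the extremes $n_u=0$ and $n_u=k-2$. If $n_u=k-1$, then
$$W\lesssim\frac{s}{Nq^2}\Big(\frac sQ\Big)^{k-1}=\frac dQ\cdot\frac{r^2}{Nd}\Big(\frac sQ\Big)^{k-2}.$$

To compute the full second-moment matrix of the output, omit the output link. A free component has an even number of slots and receives its input slots in pairs. It therefore contains both output slots or neither. So diagrams in which the output is pinned contribute to the coefficient of $\mathbf e_1\mathbf e_1^\top$, and the rest contribute to $r\sigma$.

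The bounds above show that the former coefficient is $1+O(d^{-c})$ and that $r\sigma=O(d^{-c}\cdot d/Q)$. Thus each level of the tree raises the quality from $Q$ to $\min(d,d^cQ)$. Distinct subtrees are independent of one another and of the matrices $G^e$ above them, so the argument can be iterated. After $\lceil1/c\rceil$ levels the quality is $d$, and one more level gives (2). $\square$

### A.2 Proof of Proposition 3.2

**The network.** Since $r>d$, we have $k\ge4$. Call the cycles $\mathbb Z_L\times\{i\}\times\{0\}$ *rows* and the cycles $\{j\}\times\mathbb Z_L\times\{0\}$ *columns*. Cut $T/2$ disjoint edges of row $0$. This creates $T$ loose half-edges, at *terminal* vertices lying in distinct columns. We take $T$ large, and then $L$ much larger. Two properties will be used.

- *Every non-empty proper vertex set has at least $k$ boundary edges in the uncut torus.* If each of the $k/2$ directions has a cycle meeting both the set and its complement, each direction supplies two edges. Otherwise the set is invariant along some direction, and any boundary edge has $L\ge k$ translates.
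- *$H$ stays connected when a vertex is deleted.* Each cycle in the second direction stays connected. Neighbouring such cycles are joined by $L$ edges, of which at most two are lost.

**Distributing the weight.** Let $\vartheta=d^{-1/4+\gamma}$, with $\gamma>0$ so small that
$$r\vartheta^{2k}\le1,\qquad (Nq^2)^{-1}\le d^{-4\gamma}(s\vartheta^2)^{-k},\qquad 1/Q_0\le d^{-4\gamma}.$$
Note that $s\vartheta^2\ge1$ and $r\vartheta^4\ge1$.

For a component $K$, let $\chi(K)$ count its slots on crossed edges, $\nu(K)$ its noisy nodes, and $\ell(K)$ its slots on loose half-edges. A crossed edge has four slots, and a noisy vertex has at most $k$ nodes. Hence (3) gives
$$W\lesssim d^{-4\gamma(n_v+n_e+n_u)}\prod_K r^{\mathbf 1[K\text{ free}]}\,w(K),\qquad w(K)=\vartheta^{\chi(K)}(r\vartheta^2)^{-\nu(K)}\le\vartheta^{\chi(K)+2\nu(K)}.\tag{7}$$

Call $K$ *exceptional* if it contains every slot of one copy. There are at most two such components. We claim that every other free component satisfies
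$$r\,w(K)\le\vartheta^{-\ell(K)}.\tag{8}$$

*Case $\nu\ge2$.* The claim follows from $r\vartheta^4\ge1$.

*Case $\nu=1$.* Here $rw=\vartheta^{\chi-2}$, so we need $\chi+\ell\ge2$. Nodes have even size, and slots on straight edges come in linked pairs. Thus $\chi+\ell$ is even. Suppose it is zero, and let $v$ be the vertex of the noisy node. Then $K$ contains a clean node at a neighbour of $v$, and spreads through $H-v$ along straight edges and clean nodes. It reaches a terminal, which contradicts $\ell=0$.

*Case $\nu=0$.* Now $K$ consists of the copy-1 nodes of a proper vertex set $V_1$ and the copy-2 nodes of a proper vertex set $V_2$. Say $V_1\ne\emptyset$. Each of its boundary edges in the torus gives a crossed or loose slot of $K$, and there are at least $k$ of them. Since $K$ is free, these slots are linked to copy 2, so $V_2\ne\emptyset$ too. Therefore $\chi+\ell\ge2k$, and (8) follows from $r\vartheta^{2k}\le1$.

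**Many defects.** If $n_v+n_e\ge L-1$, then (7) and (8) give
$$W\lesssim d^{-4\gamma(L-1)}r^2\vartheta^{-2T}\le d^{-4\gamma}.$$

**Few defects.** Otherwise, some row other than row $0$ has only clean vertices and straight edges. Let $\mathcal G$ be the union of the one or two components containing its two copies. It includes any exceptional component. Let $t$ be the number of terminals with a loose slot outside $\mathcal G$. By (8), the components outside $\mathcal G$ contribute at most $\vartheta^{-2t}$ to (7).

We claim that $\chi(\mathcal G)+2\nu(\mathcal G)\ge2t$. Take one of these $t$ terminals. If $\mathcal G$ has a noisy node in the terminal's column, that column contributes $2$. If not, work in a copy where the terminal's loose slot lies outside $\mathcal G$. Walk along the column from the clean row towards the terminal, once in each direction. As long as the edges are straight, the walk stays in clean nodes of $\mathcal G$. It cannot reach the terminal, so each walk stops at a crossed slot of $\mathcal G$. The column again contributes $2$. The columns are disjoint, which proves the claim.

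The product of $w(K)$ over $\mathcal G$ thus cancels $\vartheta^{-2t}$, leaving
$$W\lesssim d^{-4\gamma(n_v+n_e+n_u)}\;r^{\#\text{free components in }\mathcal G}.$$
If $\mathcal G$ has no free component, this is at most $d^{-4\gamma}$ for every non-trivial diagram. If it has one, then each of the $T-1$ inputs is unpinned or has a noisy vertex or a crossed edge in its column. Then $W\lesssim r^2d^{-4\gamma(T-1)}\le d^{-4\gamma}$. Summing over diagrams gives (2). $\square$

### A.3 Proof of Proposition 3.3

**Preliminaries.** For a polynomial $\phi(b)$, put $\Pi_j\phi=\frac1{j!}\mathbb E\nabla^j\phi(b)$. The Hermite expansion gives
$$|\Pi_j\phi|^2\le d^{j/2}\operatorname{Var}\phi\qquad(j\ge1).\tag{9}$$
For a tensor $F$, the quantity $\Pi_j\langle b^{\otimes m},F\rangle$ vanishes if $m<j$, and is the symmetrization of $F$ if $m=j$. For $j\le m\le D$, Wick's formula gives
$$|\Pi_j\langle b^{\otimes m},F\rangle|\le\tbinom mj m^{(m-j)/2}|F|\le D^m|F|.\tag{10}$$

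Let $x\in\mathbb R^{n'}$ be an independent copy of $x^{(2)}$. Then
$$\mathbb E_xf(Z+a_1x^\top)=\mathcal U(b)f(Z),\qquad \mathcal U(b)=\exp\Big(\sum_m\langle b^{\otimes m},\Gamma_m\rangle\Big)=I+\sum_{m\ge2\text{ even}}\langle b^{\otimes m},U_m\rangle ,$$
where $U_m=\sum_t\frac1{t!}\sum_{m_1+\dots+m_t=m}\Gamma_{m_1}\otimes\dots\otimes\Gamma_{m_t}$.

Put $V=\mathbb E\operatorname{Var}\big(f(Z+a_1x^\top)\mid Z\big)$. The matrix $Z+a_1x^\top$ is a sum of $r$ i.i.d. matrices, and each Efron–Stein component of $f$ depends on at most $D$ of them. The sum of their $r$ equal influences is therefore at most $D$ times the second moment:
$$rV\le D\big(V+\|\Pi_0\,\mathcal Uf\|^2\big).\tag{11}$$

**Induction.** We induct on the degree of $f$, for all Euclidean target spaces at once. The claim is trivial for constants. Define
$$\Theta=\max\Big\{\|f\|,\ \frac{\|\partial f\|}\lambda,\ \max_m\frac{\|\Gamma_mf\|}{\tau_m}\Big\}.$$
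We will show that the last two entries are at most $\Theta/2$. This forces $\Theta=\|f\|$ and proves the proposition.

When a product of the operators acts on $f$, the first factor is controlled by $\Theta$ and lowers the degree. The later factors are controlled by the induction hypothesis. Put $\bar h=h^{k-4}\le1$, so that $\tau_m\le\bar h\eta^{m+1}$, with equality for $m\le k-2$. Since $m$ has at most $2^m$ compositions,
$$\|U_mf\|\le\bar h\eta(2\eta)^m\Theta,\qquad\|(U_m-\Gamma_m)f\|\le\bar h\eta^2(2\eta)^m\Theta.\tag{12}$$
By (10), it follows that $\|\Pi_0\,\mathcal Uf\|\le2\Theta$. Then (11) gives $V\le5D\Theta^2/r$.

**Low orders.** Let $m\le k-2$ be even. By (9) and (4),
$$\|\Pi_m\,\mathcal Uf\|\le d^{m/4}\sqrt V\le\bar h\eta^{m+2}\Theta .$$
By (10), (12) and $D^k\eta\le1$,
$$\|\Pi_m\,\mathcal Uf-\Gamma_mf\|\le\bar h\Theta\Big(\eta^2(2\eta)^m+\eta\sum_{m'\ge m+2}(2D\eta)^{m'}\Big)=O(\bar h\eta^{m+2}\Theta).$$
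Hence $\|\Gamma_mf\|=O(\eta\tau_m\Theta)\le\tau_m\Theta/2$.

**High orders.** Let $m\ge k$ be even. By the induction hypothesis, Cauchy–Schwarz and (4),
$$\|\Gamma_mf\|\le qC_0^m\lambda^{m-1}\sum_i\|\partial_if\|\le q\sqrt{n'}(C_0\lambda)^m\Theta\le\eta^{m+2}h^{m-2}\Theta\le\tau_m\Theta/2 .$$

**The gradient.** Let $\phi_i(b)=\mathbb E_x[x_if(Z+a_1x^\top)]$. The variables $x_i/\sqrt q$ are centred and orthonormal. So (9) and Bessel's inequality give
$$\sum_i\|\Pi_1\phi_i\|^2\le\sqrt d\,qV.$$

Let $\psi(t)=\sum_mc_mt^m/m!$, so that $\psi'(t)=qt+O(t^3)$. Then
$$\phi_i(b)=\psi'(\langle b,\partial_i\rangle)\,\mathcal U(b)f=q\Big(I+\sum_{m\ge2}\langle b^{\otimes m},R_{i,m}\rangle\Big)\langle b,\partial_if\rangle$$
for certain operators $R_{i,m}$. The coefficient of $t^m$ in $\psi'(t)/(qt)$ is at most $(m+2)C_0^{m+2}$ in absolute value, and $C_0\lambda\le\eta$. So, by the induction hypothesis, $R_{i,m}$ has norm at most $(C\eta)^m$ on polynomials of degree less than that of $f$. Applying (10),
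$$\|\Pi_1\phi_i-q\,\partial_if\|\le q\|\partial_if\|\sum_{m\ge2}D^{m+1}(C\eta)^m\le\frac q2\|\partial_if\|.$$
Therefore
$$\|\partial f\|^2\le\frac{4\sqrt d\,V}{q}\le\frac{20D\sqrt d}{s}\,\Theta^2\le\Big(\frac{\lambda\Theta}2\Big)^2,$$
which completes the induction. $\square$
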